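\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\Rbr}{R^{\mathit{br}}}

\title{Selling Multiple Items via Social Networks\\ at Nested Vickrey Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $K$ identical items to unit-demand buyers who hear of the sale only through invitations in a social network. The usual revenue guarantee in this market is the VCG revenue among the seller's neighbours. We give a deterministic, prior-free, incentive compatible and individually rational mechanism that earns, on every network, at least the \emph{nested Vickrey revenue}, a benchmark that counts competition at every depth. This benchmark is at least the VCG revenue with entire branches of the network as bidders, and for $K\ge2$ it can exceed that revenue by any factor. On every tree, and for every set of distinct positive valuations, the mechanism's revenue under the worst placement of the valuations is the highest possible among deterministic, incentive compatible, individually rational mechanisms that are efficient whenever valuations decrease away from the seller. Unit demand cannot be dropped: with two items and diminishing marginal valuations, no deterministic, incentive compatible, individually rational mechanism always earns even the branch revenue.
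\end{abstract}

\section{Introduction}

Word of mouth can bring a seller many more customers than she could reach herself. When supply is limited, however, a buyer who passes on the news creates her own competitors. A seller who relies on invitations therefore needs an auction in which inviting everybody is safe. She also needs to know how much of the resulting competition turns into revenue.

Li et al.~\cite{li17} designed such an auction for one item. Zhao et al.~\cite{zhao18} considered $K$ identical items and buyers who each want one. Their main result states that their generalised information diffusion mechanism (GIDM) is incentive compatible (IC), is individually rational (IR), and earns at least the revenue of VCG~\cite{vickrey,clarke,groves} among the seller's neighbours. Takanashi et al.~\cite{takanashi} showed that GIDM is not IC, even in its revised form. The mechanism DNA-MU of Kawasaki et al.~\cite{kawasaki} turned out not to be IC either~\cite{liu}. Truthful mechanisms were then given by Liu et al.~\cite{liu}, Fang et al.~\cite{fang} and Guo et al.~\cite{guo}. In particular, Liu et al.\ obtained the neighbourhood revenue guarantee, also for diminishing marginal valuations, given a prior bound on a parameter of the network.

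The neighbourhood guarantee gives no credit to invited buyers: a seller who ignores them already meets it. In this paper, we replace it by a guarantee that involves all buyers. We work in the model of~\cite{zhao18}, and all mechanisms are deterministic. Our \emph{nested diffusion mechanism} (NDM) is IC and IR, uses no prior information and runs in polynomial time. We prove the following.

\begin{itemize}
\item On every network, NDM earns at least the nested Vickrey revenue $R^*$ of Definition~\ref{def:nested}. This is at least the revenue $\Rbr$ of VCG among the branches of the network, which is at least the neighbourhood revenue. If no buyer depends on more than $d$ others for her invitation, then for every integer $e\ge1$, $R^*$ is also at least $(K-d)e/(e+d)$ times the $(K+e)$-th highest valuation in the \emph{whole} network (Theorem~\ref{thm:rev}). The mechanisms of~\cite{liu,fang,guo} guarantee no constant fraction even of $\Rbr$.
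\item The welfare of NDM is at least that of VCG among the seller's neighbours. NDM is efficient on \emph{ordered instances}, which are trees whose distinct positive valuations decrease away from the seller (Theorem~\ref{thm:welfare}).
\item On every tree and for every set of distinct positive valuations, NDM maximises the worst-case revenue over placements of the valuations, among IC and IR mechanisms that are efficient on ordered instances (Theorem~\ref{thm:maximin}). Without any efficiency requirement, an IC and IR mechanism that always earns at least $R^*$ earns exactly $R^*$ on every ordered instance in which the seller has more than $K$ neighbours (Theorem~\ref{thm:undom}).
\item With two items and diminishing marginal valuations, no IC and IR mechanism always earns $\Rbr$, even if it may pay rewards and leave items unsold (Theorem~\ref{thm:multi}).
\end{itemize}

Several ingredients come from earlier work. Passing items down a tree, and letting a buyer take one from her lowest-ranked prospective winner, is the allocation scheme of GIDM. The quantity $\Rbr$ occurs as an intermediate bound in the revenue proof of~\cite{zhao18}. Our prices are those of DNA-MU with one change: they take account of earlier winners only if these are critical parents of the buyer. They also resemble Ausubel's clinching prices~\cite{ausubel}. That critical bids implement an allocation which is monotone in both bids and invitations is due to Guo et al.~\cite{guo}, building on~\cite{myerson,li20}. Our contribution is a rule for keeping an item that makes the scheme of GIDM monotone, together with the revenue analysis and the upper bounds.

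Other work pursues different objectives. Expected revenue under a prior is studied in~\cite{zhang23,huang}. Zhang et al.~\cite{zhang26} use randomisation to approximate the optimal welfare. Jeong and Lee~\cite{jeong} obtain high revenue from groupwise-pivotal payments, but truthful bidding is not dominant in their auction.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:old} reviews the existing mechanisms. Section~\ref{sec:ndm} defines NDM, Section~\ref{sec:prop} proves its properties, and Section~\ref{sec:limits} proves the upper bounds. Section~\ref{sec:con} concludes.

\section{The Model}
\label{sec:model}

A seller $s$ has $K\ge1$ identical items and invites her neighbours $r_s$. Each buyer $i$ has a private valuation $v_i\ge0$ for receiving an item, and a private set of neighbours $r_i$. The neighbour relation need not be symmetric. Her \emph{action} consists of a bid $v_i'\ge0$ and a set $r_i'\subseteq r_i$ of invitations. An \emph{invitation chain} is a simple path of invitations that starts at $s$. A buyer participates if some chain reaches her. Let $N$ be the set of participants and $n=|N|$. The participants together with their actions form an \emph{instance}.

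A mechanism maps each instance to a set of at most $K$ \emph{winners} in $N$ and a payment $x_i\in\mathbb R$ for each $i\in N$. Other buyers receive and pay nothing. The utility $u_i$ is $v_i-x_i$ for a winner and $-x_i$ otherwise. The \emph{revenue} is $\sum_i x_i$, and the \emph{welfare} is the sum of the winners' valuations. Thus welfare equals revenue plus $\sum_i u_i$.

\begin{definition}
A mechanism is \emph{individually rational} (IR) if a buyer who bids her valuation has non-negative utility, whatever she and the others do besides. It is \emph{incentive compatible} (IC) if the action $(v_i,r_i)$ maximises $u_i$ for all fixed actions of the others, where the action of a buyer who is not reached is ignored.
\end{definition}

Except when we discuss deviations, we write $v_i$ for the bid of $i$. For $X\subseteq N$, let $v^{(k)}(X)$ be the $k$-th highest bid in $X$, or $0$ if $|X|<k$. Let $\SW(X)=\sum_{k=1}^K v^{(k)}(X)$. An outcome is \emph{efficient} if its welfare is $\SW(N)$.

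\begin{definition}
Buyer $i$ is a \emph{critical parent} of $j\ne i$, and $j$ is a \emph{critical child} of $i$, if every chain to $j$ contains $i$. Let $P_i$ be the set of critical parents of $i$. Let $D_i$ consist of $i$ and her critical children, and put $D_s=N$.
\end{definition}

So $N\setminus D_i$ is the set of buyers who are reached by a chain that avoids $i$. These relations form a tree rooted at $s$, the dominator tree of the invitation graph, which we call the \emph{critical tree}. In it, $P_i$ is the set of buyers above $i$ and $D_i$ is the subtree of $i$. The unqualified words \emph{parent} and \emph{child} refer to adjacent nodes of this tree. A \emph{branch} is the subtree of a child of $s$. Every neighbour of the seller heads her own branch.

\section{Existing Mechanisms and Their Revenue}
\label{sec:old}

The guarantee stated in~\cite{zhao18} is $K\,v^{(K+1)}(r_s)$, the VCG revenue among the seller's neighbours. A more demanding benchmark treats each branch as one bidder who owns all the bids in it. If there are $m$ branches, VCG among these bidders earns
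\begin{equation}\label{eq:br}
\Rbr=\sum_{\text{branches }A}\SW(N\setminus A)-(m-1)\,\SW(N).
\end{equation}

GIDM gives each branch its efficient number of items and passes them down the critical tree. Whether a buyer keeps an item depends on the bids and invitations below her. A critical child can exploit this by withholding an invitation~\cite{takanashi}. The truthful mechanisms proposed since avoid this problem, but they can fall far short of $\Rbr$. In the following examples, $\varepsilon>0$ is small.

\begin{itemize}
\item LDM~\cite{liu} sells layer by layer, after removing the strongest buyers of later layers. Let $K=1$, and let $s$ have two neighbours of valuation $\varepsilon$, each inviting a different buyer of valuation $1$. Both invited buyers are removed. The revenue is $\varepsilon$, while $\Rbr=1$.
\item MUDAN~\cite{fang} explores the network gradually. With $k$ items left, it charges the $(k+1)$-th highest bid among explored buyers who have not won. Take two disjoint paths from $s$, each with $K$ buyers of valuation $1$. The first $K-1$ items are free. The revenue is at most $1$, while $\Rbr=K$.
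\item DNA-MU-R~\cite{guo} scans the buyers in breadth-first order. While items remain, it serves each $i$ with $v_i\ge v^{(K)}(N\setminus D_i)$, and it charges critical bids. Let $K=2$. Let one branch be a single buyer of valuation $1$, and the other a path with valuations $\varepsilon,2\varepsilon,2,3$. The first two buyers on the path win. The revenue is $\varepsilon$, while $\Rbr=1$.
\end{itemize}

Moreover, $\Rbr$ itself ignores all competition inside a branch. If the seller has one neighbour, it is zero however many buyers join. Our benchmark counts this competition too.

\section{The Nested Diffusion Mechanism for Selling Multiple Items}
\label{sec:ndm}

A buyer $i$ can exclude her critical children from the sale, but nobody else. If a set $Z$ of her critical parents has already taken items, she competes with the rest of $N\setminus D_i$ for the remaining ones. This suggests the following prices.

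\begin{definition}\label{def:nested}
For $Z\subseteq P_i$ with $|Z|<K$, the \emph{nested Vickrey price} of $i$ is
\[
\tau_i(Z)=v^{(K-|Z|)}\bigl(N\setminus(D_i\cup Z)\bigr).
\]
The \emph{nested Vickrey revenue} is
\[
R^*=\min_{W\subseteq N,\ |W|=\min(K,n)}\ \sum_{i\in W}\tau_i(W\cap P_i).
\]
\end{definition}

We write $b_i=\tau_i(\emptyset)=v^{(K)}(N\setminus D_i)$. Note that $\tau_i(Z)\ge b_i$, with equality if every member of $Z$ bids more than $b_i$. In particular, $R^*$ is at least the sum of the $\min(K,n)$ smallest $b_i$, which is the guarantee that can be read off the rule of DNA-MU-R.

Rank the buyers by bid, breaking ties by a fixed order of their identities. We write $j\succ i$ if $j$ ranks above $i$, and $j\succeq i$ if $j\succ i$ or $j=i$.

\begin{framed}
\noindent\textbf{Nested Diffusion Mechanism (NDM)}
\begin{itemize}
\item \textbf{Entitlement}: Go down the critical tree. Let $Z_i$ be the set of entitled critical parents of $i$. Buyer $i$ is \emph{entitled} if
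\[
\bigl|Z_i\cup\{j\in N\setminus D_i: j\succ i\}\bigr|<K.
\]
\item \textbf{Allocation}: The seller starts with $k_s=\min(K,n)$ items and keeps none. Go down the critical tree again.
\begin{enumerate}
\item A buyer $i$ who has been passed $k_i$ items keeps one, and wins, if $k_i\ge1$ and she is entitled.
\item A node $i$ with $q_i$ items left marks the $q_i$ highest-ranked buyers of $D_i\setminus\{i\}$. She passes to each child $c$ as many items as she has marked buyers in $D_c$.
\end{enumerate}
\item \textbf{Payment}: A winner pays the infimum of the bids with which she would win, given her invitations and the others' actions. Everybody else pays zero.
\end{itemize}
\end{framed}

The point of the first step is that entitlement is decided without looking at a buyer's critical children or at the number of items that reach her. The critical children can influence how many items arrive. They cannot influence whether she takes one of them.

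Let $S_i$ be the set of the $k_i$ highest-ranked buyers of $D_i$. We first check that no item gets stuck.

\begin{lemma}\label{lem:feasible}
For every buyer $i$ we have $k_i\le|D_i|$, and $i$ wins if $i\in S_i$. Hence NDM is well defined and sells $\min(K,n)$ items.
\end{lemma}

\begin{proof}
We show by induction down the tree that $k_i\le |D_i|$ and
\begin{equation}\label{eq:inv}
\bigl|Z_i\cup\{l\in N:l\succeq j\}\bigr|\le K\qquad\text{for all }j\in S_i.
\end{equation}
This holds for a child $i$ of $s$, since $Z_i=\emptyset$ and $S_i$ lies among the top $K$ buyers.

Suppose that it holds for $i$. If $i\in S_i$, then \eqref{eq:inv} with $j=i$ shows that $i$ is entitled, so she wins. This applies in particular when $k_i=|D_i|$. Therefore $q_i\le|D_i|-1$, and for each child $c$, the set $S_c$ consists of the buyers in $D_c$ marked by $i$. Let $j\in S_c$, and let $j_0$ be the lowest-ranked member of $S_i$.
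\begin{itemize}
\item If $i$ is not entitled, then $i\notin S_i$. So $j\in S_i$ and $Z_c=Z_i$.
\item If $i$ is entitled and $i\in S_i$, then $i,j\succeq j_0$. So $Z_c\cup\{l:l\succeq j\}\subseteq Z_i\cup\{l:l\succeq j_0\}$.
\item If $i$ is entitled and $i\notin S_i$, then $j\succ j_0$. So $Z_c\cup\{l:l\succeq j\}$ is contained in the set obtained from $Z_i\cup\{l:l\succeq j_0\}$ by adding $i$ and removing $j_0$.
\end{itemize}
In each case \eqref{eq:inv} holds for $c$.
\end{proof}

The allocation depends on the bids only through the ranking. So each payment is zero or another buyer's bid, and it can be found by rerunning the allocation $O(n)$ times. Thus NDM runs in polynomial time.

As an example, let $K=2$ and take buyers $1,\dots,5$ with $v_i=i$. The seller invites $1$ and $2$, buyer $1$ invites $3$ and $4$, and buyer $3$ invites $5$.
\begin{itemize}
\item Buyer $1$ is entitled, because only buyer $2$ outranks her outside $D_1$. Buyer $5$ is entitled too, and nobody else is.
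\item The top two buyers lie in $D_1$, so buyer $1$ is passed both items. She keeps one. The other goes through buyer $3$ to buyer $5$.
\item Buyer $1$ pays $0$ and buyer $5$ pays $4$.
\end{itemize}
The revenue is $4=R^*$, whereas $\Rbr=2$ and VCG among the seller's neighbours earns $0$.

\section{Properties of NDM}
\label{sec:prop}

We treat the buyers' incentives first, then the revenue, and then the welfare.

\begin{theorem}\label{thm:ic}
NDM is individually rational and incentive compatible.
\end{theorem}

\begin{proof}
A winner never pays more than her bid and a loser pays nothing, so NDM is IR.

Fix the actions of all buyers except a participant $i$. We claim that if $i$ wins with the action $(v,r)$, then she wins with every $(v',r')$ such that $v'\ge v$ and $r'\supseteq r$.

No chain to $i$ uses her invitations. So the path $s=a_0,a_1,\dots,a_h=i$ in the critical tree is the same under both actions. For $g\ge1$, a chain that avoids $a_g$ also avoids $i$. Hence the set $N\setminus D_{a_g}$, and the bids in it, are the same under both actions. This has three consequences when $i$ moves from $(v,r)$ to $(v',r')$.
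\begin{itemize}
\item By induction on $g$, the entitlement of $a_1,\dots,a_{h-1}$ does not change. So $Z_i$ does not change, and $i$ remains entitled.
\item For $0\le g<h$, the set $X_g=D_{a_g}\setminus(D_{a_{g+1}}\cup\{a_g\})$ and its bids do not change.
\item Each $D_{a_g}$ loses no member, and no bid in it falls.
\end{itemize}
We now show that no $k_{a_g}$ decreases. This is clear for $k_s$. Suppose that it holds for $k_{a_g}$ with $g<h$. Then it holds for $q_{a_g}$, which is $\max(k_{a_g}-1,0)$ if $a_g$ is an entitled buyer and $k_{a_g}$ otherwise. Now $k_{a_{g+1}}$ is the number of members of $D_{a_{g+1}}$ among the top $q_{a_g}$ buyers of $X_g\cup D_{a_{g+1}}$. This number cannot decrease when $q_{a_g}$ grows, when $D_{a_{g+1}}$ gains a member, or when a bid in $D_{a_{g+1}}$ rises. So $i$ is still passed an item, and the claim follows.

Let $p(r)\in[0,\infty]$ be the infimum of $i$'s winning bids when she invites $r$. By the claim, every bid above $p(r)$ wins, and $p(r_i)\le p(r)$ for all $r\subseteq r_i$. The truthful action gives utility $\max(v_i-p(r_i),0)$. Any other action gives $0$ or $v_i-p(r)$, which is no more.
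\end{proof}

Our main theorem bounds the revenue.

\begin{theorem}\label{thm:rev}
On every instance, the revenue of NDM is at least $R^*$. Moreover:
\begin{enumerate}
\item[(a)] $R^*\ge\Rbr\ge K\,v^{(K+1)}(r_s)$.
\item[(b)] If every buyer has at most $d$ critical parents, then for every integer $e\ge1$,
\[
R^*\ge\frac{(K-d)\,e}{e+d}\;v^{(K+e)}(N).
\]
\end{enumerate}
\end{theorem}

For $d=0$ and $e=1$, part (b) is the VCG revenue among all participants. For $1\le d\le K$ and $e=\lceil\sqrt{Kd}\,\rceil$, it gives at least $(1-\sqrt{d/K})\,K\,v^{(K+e)}(N)$, even if the seller has a single neighbour.

The first inequality in (a) can have an arbitrarily large gap for every $K\ge2$. Let $s$ have $K+1$ neighbours of valuation $\varepsilon$, one of whom invites $K+1$ buyers of valuation $1$. Then $\Rbr=K\varepsilon$. Every buyer except the inviter has $b_i=1$, so $R^*\ge K-1$.

To prove the theorem, we count how many prices can be low at the same time.

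\begin{lemma}\label{lem:count}
Let $W$ be a set of $K$ buyers, let $p\ge0$, and let $C=\{w\in W:\tau_w(W\cap P_w)\le p\}$. Let $H$ be a set of $K+e$ buyers, with $e\ge0$, who all bid more than $p$. Then $|H\cap D_w|\ge e+1$ for all $w\in C$. Furthermore, let $X$ be $N$ or a subtree $D_i$, and let $L$ be the number of members of $C\cap X$ that have no critical child in $C$. Then
\[
|H\cap X|\ge|C\cap X|+Le.
\]
\end{lemma}

\begin{proof}
Let $w\in C$ and $Z=W\cap P_w$. Since $\tau_w(Z)\le p$, at most $K-|Z|-1$ members of $H$ lie outside $D_w\cup Z$. Therefore
\begin{equation}\label{eq:heavy}
|H\cap D_w|\ge K+e-(K-|Z|-1)-|Z\cap H|=e+1+|(W\cap P_w)\setminus H|.
\end{equation}
This proves the first statement.

Let $w_1,\dots,w_L$ be the members of $C\cap X$ without a critical child in $C$, and let $Y$ be the rest of $C\cap X$. The sets $D_{w_1},\dots,D_{w_L},Y$ are disjoint subsets of $X$. Every member of $Y$ lies in $W\cap P_{w_l}$ for some $l$. Summing \eqref{eq:heavy} over the $w_l$ gives
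\[
|H\cap X|\ge L(e+1)+|Y\setminus H|+|Y\cap H|=|C\cap X|+Le.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
If $n\le K$, all the quantities are zero. So let $n>K$.

Let $W$ be the set of winners of NDM and let $i\in W$. Every critical parent of $i$ was passed an item, so $Z_i=W\cap P_i$. This set does not depend on $i$'s bid. With any winning bid $i$ is entitled, so fewer than $K-|Z_i|$ buyers outside $D_i\cup Z_i$ outrank her. Every winning bid, and hence her payment, is therefore at least $\tau_i(W\cap P_i)$. As $|W|=K$ by Lemma~\ref{lem:feasible}, the revenue is at least $R^*$.

For the rest of the proof, let $W$ attain the minimum in Definition~\ref{def:nested}. Put $C_p=\{w\in W:\tau_w(W\cap P_w)\le p\}$ and $H_p=\{j\in N:v_j>p\}$. Then
\[
R^*=\int_0^\infty(K-|C_p|)\,dp .
\]

(a) We have $\SW(X)=\int_0^\infty\min(K,|H_p\cap X|)\,dp$. So $\Rbr=\int_0^\infty f(p)\,dp$, where
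\[
f(p)=\sum_A\min(K,|H_p\setminus A|)-(m-1)\min(K,|H_p|).
\]
If $|H_p|\le K$, then $f(p)=0\le K-|C_p|$. If $|H_p|=K+e$ with $e\ge1$, then
\[
f(p)=K-\sum_A\max(|H_p\cap A|-e,\,0).
\]
Lemma~\ref{lem:count} with $X=A$ gives $|C_p\cap A|\le\max(|H_p\cap A|-e,0)$. So again $f(p)\le K-|C_p|$, and $R^*\ge\Rbr$ follows.

The last sum is at most $|H_p|-e=K$, so $f\ge0$ everywhere. For $p<v^{(K+1)}(r_s)$, the set $H_p$ meets at least $K+1$ branches. Then $|H_p\setminus A|\ge K$ for all $A$, and $f(p)=K$. Hence $\Rbr\ge K\,v^{(K+1)}(r_s)$.

(b) Let $0\le p<v^{(K+e)}(N)$. Apply Lemma~\ref{lem:count} with $X=N$ and with $H$ the top $K+e$ buyers. Since $e\ge1$, every member of $C_p$ has a critical child. If $d=0$, this forces $C_p=\emptyset$. If $d\ge1$, every member of $C_p$ has at most $d-1$ critical parents. Hence $|C_p|\le Ld$, and $K+e\ge|C_p|(1+e/d)$. In both cases
\[
K-|C_p|\ge K-\frac{d(K+e)}{e+d}=\frac{(K-d)\,e}{e+d}.
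\]
Integrating over these $p$ proves (b).
\end{proof}

Next we consider welfare. Let $\underline v_i$ be the lowest bid in $P_i\cup\{i\}$.

\begin{theorem}\label{thm:welfare}
For every $k\le\min(K,n)$, the $k$-th highest bid among the winners of NDM is at least the $k$-th highest of the numbers $\underline v_i$. In particular, the welfare is at least $\SW(r_s)$, and NDM is efficient if no buyer bids more than any of her critical parents.
\end{theorem}

\begin{proof}
Fix $p\ge0$. Let $H=\{i:v_i>p\}$ and $G=\{i:\underline v_i>p\}\subseteq H$. It suffices to show that at least $\min(K,|G|)$ winners lie in $H$.

Suppose that $|H|\le K$. Then $H\cap D_a\subseteq S_a$ for every child $a$ of $s$. Suppose that this inclusion holds for a buyer $a\in H$. Then $a$ wins by Lemma~\ref{lem:feasible} and marks $S_a\setminus\{a\}$, so the inclusion holds for her children. By induction, all members of $G$ win.

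Suppose that $|H|=K+e$ with $e\ge1$, and that some winner lies outside $H$. Apply Lemma~\ref{lem:count} to the set $W$ of winners. A winner $i$ bids at least $\tau_i(W\cap P_i)$, so $W\setminus H\subseteq C$. Let $y$ range over the members of $W\setminus H$ that have no critical parent in $W\setminus H$. The subtrees $D_y$ are disjoint, cover $W\setminus H$, and do not meet $G$. Hence
\[
|W\setminus H|\le\sum_y\bigl(|H\cap D_y|-e\bigr)\le|H|-|G|-e=K-|G|.\qedhere
\]
\end{proof}

\section{Limits of Truthful Mechanisms}
\label{sec:limits}

The upper bounds in this section allow negative payments and unsold items. They use trees in which every node invites exactly her children. If neighbourhood must be symmetric, let every buyer also list her parent throughout.

\begin{definition}
An instance is \emph{ordered} if its invitation graph is such a tree, the bids are positive and distinct, and every buyer bids less than each of her critical parents.
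\end{definition}

When bids are positive and distinct, let $O$ be the set of the top $\min(K,n)$ buyers and let $t=v^{(K+1)}(N)$. Every $i\in O$ has $b_i\le t<v_i$, and $b_i=t$ if she is a leaf. Put $U_i=\max(v_i-b_i,0)$.

Now let the instance be ordered. For $i\in O$, all critical parents bid more than $b_i$, so $\tau_i(O\cap P_i)=b_i$. For $i\notin O$, the set $O$ lies outside $D_i$, so $b_i>t$ and $U_i=0$. The minimum defining $R^*$ is therefore attained at $W=O$, and
\begin{equation}\label{eq:ordered}
R^*=\sum_{i\in O}b_i=\SW(N)-\sum_{i\in N}U_i .
\end{equation}

Our first bound concerns a seller who does not know where in the network the high valuations lie.

\begin{theorem}\label{thm:maximin}
Let $M$ be an IC and IR mechanism that is efficient on all ordered instances. Fix any tree with $n$ buyers and any $n$ distinct positive valuations. With minima taken over all placements of these valuations on the buyers,
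\[
\min\,(\text{revenue of }M)\ \le\ \min R^*\ =\ \min\,(\text{revenue of NDM}).
\]
\end{theorem}

The main step is that the worst placement can be taken to be ordered.

\begin{lemma}\label{lem:sort}
Given a tree with distinct positive bids, the bids can be permuted into an ordered instance without increasing $R^*$.
\end{lemma}

\begin{proof}
Assume $n>K$, as otherwise $R^*=0$ for every placement. Call $i$ a \emph{peak} if she holds the highest bid in $D_i$. To \emph{lift} at a buyer $a$ means to exchange her bid with that of the highest bidder $y$ in $D_a$. Lifts do not change $t$, and $O$ always denotes the current holders of the top $K$ bids.

Let $W$ attain the minimum defining $R^*$. A lift at $a\in W$ increases no price $\tau_w(W\cap P_w)$ with $w\in W$. Indeed, if $w\in D_a\setminus\{a\}$, this price ignores the bid of $a$, and no other bid rises. For any other $w$, the buyers $a$ and $y$ are both in $D_w$ or both outside $D_w\cup P_w$.

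Lift at all members of $W$, going down the tree. Afterwards every member of $W$ is a peak. Define
\[
\Psi=\sum_{i\in O}\beta_i,\qquad
\beta_i=\begin{cases}b_i&\text{if $i$ is a peak,}\\ t&\text{otherwise.}\end{cases}
\]
Every term $\beta_i$ is at most $t$. A peak $w\notin O$ has no member of $O$ in her subtree, so $b_w>t$. The original value of $R^*$ is therefore at least
\[
\sum_{w\in W\cap O}b_w+t\,|W\setminus O|\ \ge\ \Psi .
\]

Now lift at all buyers, going down the tree. The result is ordered, and there $\Psi=R^*$ by \eqref{eq:ordered}. It remains to check that a lift with $y\ne a$ does not increase $\Psi$. We follow each of the top $K$ bids.
\begin{itemize}
\item The bid that moves from $y$ to $a$ moves from a peak to a peak. The new $b_a$ is at most the old $b_y$, since $N\setminus D_a\subseteq N\setminus D_y$.
\item For any peak $z\ne y$, the buyers $a$ and $y$ are both inside or both outside $D_z$. So $z$ stays a peak and $b_z$ is unchanged.
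\item A bid that was not at a peak contributed $t$, and now contributes at most $t$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximin}]
Consider an ordered instance and $i\in O$. Let $i$ invite no child and bid some $z\in(b_i,v_i)$ that differs from all other bids. The new instance is ordered, and $i$ is among its top $K$ buyers. So she wins under $M$, and she pays at most $z$ by IR. Letting $z$ tend to $b_i$, IC gives $u_i\ge U_i$. For $i\notin O$ the same inequality follows from IR. By \eqref{eq:ordered}, $M$ earns at most $R^*$ on every ordered instance.

By Lemma~\ref{lem:sort}, some ordered placement minimises $R^*$. This proves the inequality. By Theorems~\ref{thm:ic} and~\ref{thm:welfare} it applies to $M=\text{NDM}$, and Theorem~\ref{thm:rev} then gives the equality.
\end{proof}

One might hope to improve on $R^*$ by giving up efficiency on some instances. On ordered instances this is impossible once $|r_s|>K$, which is the case considered in~\cite{zhao18}.

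\begin{theorem}\label{thm:undom}
Let $\mathcal T$ be a family of trees with $|r_s|>K$ that is closed under deleting all critical children of a buyer. Suppose that an IC and IR mechanism earns at least $R^*$ on every ordered instance on $\mathcal T$. Then on each of these instances it is efficient, gives every buyer the utility $U_i$, and earns exactly $R^*$.
\end{theorem}

\begin{proof}
Let $\Lambda\ge0$ be $\SW(N)$ minus the welfare of the mechanism. By \eqref{eq:ordered}, the revenue is
\[
R^*+\sum_i(U_i-u_i)-\Lambda .
\]
So it suffices to prove $u_i\ge U_i$ for all $i$. We use induction on the size of the tree.

For $i\notin O$ the inequality follows from IR. A buyer who is not a leaf can invite no child. This gives a smaller ordered instance on $\mathcal T$ with the same $b_i$, so $u_i\ge U_i$ by induction and IC. Call the leaves in $O$ the \emph{top leaves}, and let $\sigma_i=U_i-u_i$. On every ordered instance on the present tree, the revenue assumption now gives
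\begin{equation}\label{eq:short}
\sum_{\text{top leaves }i}\sigma_i\ \ge\ \Lambda+\sum_{j\notin O}u_j .
\end{equation}
We also use the following fact.
\begin{quote}
$(\ast)$ A top leaf $i$ with $\sigma_i>\eta$ loses if she changes her bid to any $z\le t+\eta$.
\end{quote}
Otherwise she would pay at most $z$, and the deviation would give her at least $U_i-\eta>u_i$.

Suppose that $\sigma_i>0$ for a top leaf $i$ of some ordered instance. The following constants refer to this instance. Let $\mu$ be the buyer who bids $t$, and let $\Delta=t-v^{(K+2)}(N)>0$. Choose $g_1>0$ with
\[
2g_1<\min\{\sigma_i,\ v^{(K)}(N)-t,\ \Delta/K\}.
\]
Put $\bar t=t+g_1$ and $\delta=g_1/(2K+2)^K$. Say that an instance is at \emph{stage $r$} if it differs from the given one only as follows:
\begin{itemize}
\item $\mu$ bids $\bar t-g$, where $g_1/(2K+2)^{r-1}\le g\le g_1$;
\item $r$ top leaves have been lowered to distinct bids in $[\bar t,\bar t+\delta]$, and one of them loses.
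\end{itemize}
Such changes of bids keep the instance ordered, keep $O$ fixed, and keep $\mu$ in position $K+1$. This is because $\bar t+\delta$ is below the original $v^{(K)}(N)$, and all critical parents of $\mu$ are members of $O$ whose bids are unchanged. By $(\ast)$, lowering $i$ to $\bar t$ gives stage $1$.

Take an instance at stage $r\le K$. There are two cases.
\begin{itemize}
\item If $\mu$ loses, put $g'=g$. A member of $O$ loses, and every winner outside $O$ bids at most $t-\Delta$. So $\Lambda>\Delta>2Kg'$.
\item If $\mu$ wins, she pays at most $\bar t-g$. Put $g'=g/(2K+2)$ and raise her valuation to $\bar t-g'$. By IC, she now has $u_\mu\ge g-g'>2Kg'$.
\end{itemize}
In both cases we have an ordered instance whose $(K+1)$-th highest bid is $\bar t-g'$, with $g'\ge\delta$, and in which the right side of \eqref{eq:short} exceeds $2Kg'$. So some top leaf $j$ has $\sigma_j>2g'$. She has not been lowered, because a lowered leaf $l$ has $\sigma_l\le U_l\le\delta+g'\le2g'$. By $(\ast)$, applied to the current instance, $j$ loses with every bid up to $\bar t+g'$. Lowering her to an unused point of $[\bar t,\bar t+\delta]$ gives stage $r+1$.

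We thus reach stage $K+1$. This is impossible, as there are at most $K$ top leaves.
\end{proof}

Zhao et al.~\cite{zhao18} close by asking about buyers who want several items. Our last theorem shows that Theorem~\ref{thm:rev}(a) cannot be extended to them. Let $K=2$, and let a valuation be a pair $(x,y)$ of marginal values with $x\ge y\ge0$. We abbreviate $(x,0)$ to $x$. Let $\SW(X)$ be the sum of the two highest marginal values in $X$, and define $\Rbr$ by \eqref{eq:br}.

\begin{theorem}\label{thm:multi}
With two items and diminishing marginal valuations, no deterministic IC and IR mechanism earns at least $\Rbr$ on all instances. This holds already for trees with at most four buyers and $|r_s|=3$.
\end{theorem}

\begin{proof}
Suppose that such a mechanism exists. Let $s$ invite $a$, $c$ and $f$, and let $a$ invite $b$. Buyer $f$ always has valuation $1$. We write $[\,\cdot\,;\cdot\,;\cdot\,]$ for the valuations of $a$, $b$ and $c$. By IR, a buyer without an item pays at most zero. We use two further facts.
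\begin{enumerate}
\item[(i)] Suppose that a buyer receives exactly one item, and that her valuation is replaced by one with a strictly higher first marginal value. By IC she still receives an item. If she receives exactly one, her payment is unchanged.
\item[(ii)] Consider a star of three unit-demand buyers with distinct positive valuations. There $\Rbr=R^*$. By Theorem~\ref{thm:undom}, each buyer's utility is her valuation minus the lowest of the three. This applies to $a,c,f$ when $a$ does not invite $b$. It also applies to $b,c,f$ when $a$ bids zero and invites $b$, because these three then pay at least $\Rbr$ in total.
\end{enumerate}

\textbf{Step 1.} \emph{If $v_b\in\{12,(11,11)\}$ and $v_c\in\{9,10\}$, then at $[6;v_b;v_c]$ buyer $a$ receives an item and pays at most $1$.}
Let $\rho$ be her utility at $[0;v_b;v_c]$. If $v_b=12$, then (ii) gives $\rho\le(12+v_c)-2-11-(v_c-1)=0$. If $v_b=(11,11)$, then $\Rbr=v_c+1$, and $b$ obtains at least $10$ by reporting $11$. So $\rho\le22-(v_c+1)-10\le2$. By IC, no outcome without an item gives $a$ more than $2$. With valuation $6$ she obtains $5$ by not inviting $b$, again by (ii). The claim follows.

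\textbf{Step 2.} \emph{At $[6;12;9]$ buyer $c$ receives nothing.}
At $[6;(11,11);9]$ we have $\Rbr=10$, so by Step~1 one item goes to $b$ or $c$. Suppose that it goes to $c$. By (i) and Step~1, at $[6;(11,11);10]$ the items go to $a$ and $c$ for at most $1+9$. But there $\Rbr=11$. So the item goes to $b$. By (i), $b$ also receives an item at $[6;12;9]$, and $a$ receives the other.

\textbf{Step 3.} \emph{At $[6;12;(8,8)]$ buyer $a$ receives an item.}
By (i) and Step~2, $c$ does not receive exactly one item. If she received two, she would have utility at least $8$ at $[6;12;(12,12)]$. But there the utilities sum to at most $\SW(N)-\Rbr=24-18=6$. So $c$ receives nothing. Since $\Rbr=14>12+1$, buyer $a$ must receive an item.

\textbf{Step 4.} By Step~3, $u_a\ge3$ at $[9;12;(8,8)]$. There $\SW(N)=21$ and $\Rbr=16$, so $u_b\le2$. By IC and IR, $b$ therefore receives nothing at $[9;9;(8,8)]$. In that instance $\Rbr=16>9+1$, so $c$ receives at least one item. Hence $u_c\ge1$ at $[9;9;(9,9)]$. But there $\Rbr=\SW(N)=18$, so all utilities are zero, a contradiction.
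\end{proof}

\section{Conclusions}
\label{sec:con}

For identical items and unit-demand buyers, a truthful mechanism can turn competition at every depth of a social network into revenue. NDM does so by deciding who may keep an item before, and independently of, deciding how many items reach her. It earns at least the nested Vickrey revenue on every network. On trees, this guarantee is the best possible in the senses of Theorems~\ref{thm:maximin} and~\ref{thm:undom}.

These theorems do not rule out a larger guarantee on individual instances that are not ordered. Nor do we claim that NDM earns more than each earlier mechanism on every instance. NDM pays no rewards, so an invitation never hurts a buyer but need not help her. Theorem~\ref{thm:multi} excludes an exact deterministic extension to diminishing marginal valuations. Whether a similar guarantee holds for unit-demand buyers and different kinds of items remains open.

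\begin{thebibliography}{99}

\bibitem{ausubel} L.~M. Ausubel. An efficient ascending-bid auction for multiple objects. \emph{American Economic Review}, 94(5):1452--1475, 2004.

\bibitem{clarke} E.~H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 11:17--33, 1971.

\bibitem{fang} Y.~Fang, M.~Zhang, J.~Liu, B.~Khoussainov, and M.~Xiao. Multi-unit auction over a social network. arXiv:2302.08924, 2023.

\bibitem{groves} T.~Groves. Incentives in teams. \emph{Econometrica}, 41:617--631, 1973.

\bibitem{guo} Y.~Guo, D.~Hao, B.~Li, M.~Xiao, and B.~Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.

\bibitem{huang} Y.~Huang, D.~Hao, Z.~Fan, Y.~Guo, and B.~Li. Approximate revenue maximization for diffusion auctions. arXiv:2507.14470, 2025.

\bibitem{jeong} S.~E. Jeong and J.~Lee. The groupwise-pivotal referral auction: Core-selecting referral strategy-proof mechanism. \emph{Games and Economic Behavior}, 143:191--203, 2024.

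\bibitem{kawasaki} T.~Kawasaki, N.~Barrot, S.~Takanashi, T.~Todo, and M.~Yokoo. Strategy-proof and non-wasteful multi-unit auction via social network. In \emph{Proc.\ AAAI}, 2020.

\bibitem{li20} B.~Li, D.~Hao, and D.~Zhao. Incentive-compatible diffusion auctions. arXiv:2001.06975, 2020.

\bibitem{li17} B.~Li, D.~Hao, D.~Zhao, and T.~Zhou. Mechanism design in social networks. In \emph{Proc.\ AAAI}, pages 586--592, 2017.

\bibitem{liu} H.~Liu, X.~Lian, and D.~Zhao. Diffusion multi-unit auctions with diminishing marginal utility buyers. In \emph{Proc.\ AAMAS}, 2023. Full version: arXiv:2201.08616.

\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem{takanashi} S.~Takanashi, T.~Kawasaki, T.~Todo, and M.~Yokoo. Efficiency in truthful auctions via a social network. arXiv:1904.12422, 2019.

\bibitem{vickrey} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16:8--37, 1961.

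\bibitem{zhang26} X.~Zhang, Z.~Li, Y.~Cao, Y.~Huang, and H.~Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

\bibitem{zhang23} Y.~Zhang, S.~Zheng, and D.~Zhao. Optimal diffusion auctions. arXiv:2302.02580, 2023.

\bibitem{zhao18} D.~Zhao, B.~Li, J.~Xu, D.~Hao, and N.~R. Jennings. Selling multiple items via social networks. In \emph{Proc.\ AAMAS}, pages 68--76, 2018. Revised version: arXiv:1903.02703.

\end{thebibliography}

\end{document}
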